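# UNIVERSAL DYNAMICS OF TWO GENERALIZED PROJECTIONS AND A CONVERSE OF THE CHENEY–GOLDSTEIN THEOREM IN DIMENSION AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composition $\Pi_C\Pi_D$ of the generalized projections onto two compact convex sets in a smooth, strictly convex and reflexive Banach space $E$. Suppose that the norm of $E$ does not come from an inner product and that $\dim E\ge 4n$. We prove that every continuous mapping from $[-1,1]^n$ to $\mathbb R^n$ is uniformly approximated by an iterate of $\Pi_C\Pi_D$, up to a change of coordinates and $3n$ collapsed variables. Here $C$ and $D$ are disjoint polytopes depending on the mapping and the accuracy. Consequently, in dimension at least four, the Cheney–Goldstein convergence theorem holds for generalized projections only in Hilbert spaces, and every other space contains a pair of sets with positive topological entropy. In dimension two the iterates always converge; dimension three is left open. In $\ell^p$, $1<p<\infty$, $p\ne2$, we construct a single pair for which $\Pi_C\Pi_D$ contains an exact copy of every continuous self-mapping of a compact metric space.

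*Mathematics Subject Classification*: 47J25, 47H09, 46C15, 37B40.

*Key words and phrases*: Generalized projection, Alternating projections, Composition of resolvents, Characterization of Hilbert spaces, Universal dynamics, Topological entropy.

## 1. INTRODUCTION

Throughout, $E$ is a smooth, strictly convex and reflexive real Banach space, $J:E\to E^*$ is its normalized duality mapping, and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

All convex sets are nonempty. For a closed convex set $C$, the generalized projection $\Pi_Cx$ of Alber [1] is the minimizer of $\phi(\cdot,x)$ over $C$. We call $E$ a Hilbert space only when its given norm comes from an inner product.

Let $T:E\to2^{E^*}$ be maximal monotone and let $A:C\to E^*$ be inverse-strongly monotone. Let $f:C\times C\to\mathbb R$ be an *equilibrium bifunction*: it is monotone, vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. In uniformly smooth and uniformly convex spaces, Liou [12] gave a shrinking projection method for finding a common solution of $0\in Tx$, of the generalized equilibrium problem for $(f,A)$, and of two fixed point problems. Each iteration begins with the mapping

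$$x\mapsto K_rJ_rx, \tag{1.1}$$

where $J_r=(J+rT)^{-1}J$ and $u=K_rz$ is the point of $C$ satisfying

$$f(u,y)+\langle y-u,Au\rangle+\tfrac1r\langle y-u,Ju-Jz\rangle\ge0,\quad\forall y\in C .$$

If $f=0$,  $A=0$ and $T$ is the normal cone operator of a closed convex set $D$, then (1.1) becomes $\Pi_C\Pi_D$, for every $r>0$. Its iteration is the method of alternating generalized projections

$$x_{k+1}=\Pi_C\Pi_Dx_k. \tag{1.2}$$

The analysis in [12] assumes that a common solution $z$ exists and uses the decrease of $\phi(z,\cdot)$. The same is true of the classical results of Bregman [5] and Reich [14] on (1.2). In a Hilbert space, (1.2) needs no such assumption.

**Theorem 1.1.** (Cheney and Goldstein [6]). *If $C$ and $D$ are compact convex subsets of a Hilbert space, then every sequence (1.2) converges, whether or not the sets meet.*

Generalized projections and resolvents serve as Banach space substitutes for nonexpansive ones. One would therefore like to know which Banach spaces retain Theorem 1.1, and what structure remains in (1.1) when the problems are inconsistent.

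Several earlier results are close to this question. Csiszár and Tusnády [8] and Bauschke, Combettes and Noll [2] treat inconsistent problems for suitable Bregman distances. They minimize alternately in the first and in the second argument, so that one function decreases, whereas (1.2) uses the first argument twice. Stiles [17] characterized inner product spaces by the convergence of alternating *metric* projections onto subspaces to the nearest point of the intersection. Bolte and Pauwels [4] constructed special convex functions for which alternating minimization and Bregman gradient iterations fail to converge. Here the function is prescribed by an arbitrary norm. Finally, the known failures of strong convergence for two sets in Hilbert space (see [3] for recent examples) depend on a lack of compactness.

We prove the following.

* If $E$ is not a Hilbert space and $\dim E\ge4n$, then iterates of mappings $\Pi_C\Pi_D$ approximate, in suitable coordinates, every continuous mapping of $n$ variables on a cube (Theorem 3.1). No second-order regularity of the norm is assumed, and the norm may be arbitrarily close to a Euclidean one.
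* In $\ell^p$, $1<p<\infty$, $p\ne2$, one fixed mapping $\Pi_C\Pi_D$ contains every compact metrizable dynamical system exactly (Theorem 3.2 and Corollary 3.2).
* If $\dim E\ge4$, the conclusion of Theorem 1.1 characterizes Hilbert spaces, and so does the absence of chaos (Theorem 4.1). If $\dim E=2$, that conclusion always holds (Theorem 4.2).

The proof of Theorem 3.1 starts from two points at which the second derivatives of $\frac12\|\cdot\|^2$ are not proportional. These derivatives may take the values $0$ and $\infty$ in some directions, which is what makes arbitrary norms accessible. The curvature of one set is then used to apply a prescribed feedback to the iteration.

We use generalized second derivatives in the sense of Mignot [13] and Rockafellar [15]. The idea of accumulating small perturbations along a long periodic orbit, and the notion of universality through rescaled iterates, come from smooth dynamics; see Ruelle and Takens [16] and Turaev [19].

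## 2. PRELIMINARIES

The mapping $J$ is a homogeneous and strictly monotone bijection, and

$$2\langle u-z,Jx-Jz\rangle=\phi(u,z)+\phi(z,x)-\phi(u,x). \tag{2.1}$$

**Lemma 2.1.** (see [1, 10]). *For $z\in C$, one has $z=\Pi_Cx$ if and only if $\langle u-z,Jx-Jz\rangle\le0$ for all $u\in C$.*

If $F$ is a closed subspace containing $C$, then $\Pi_C|_F$ is the generalized projection of the space $F$, whose duality mapping is $J_Fx=Jx|_F$. If $F$ is finite-dimensional, then $J_F$ is a homeomorphism. In that case uniqueness of the minimizer shows that $\Pi_Cx$ is jointly continuous in $x\in F$ and in the compact convex set $C\subset F$, for the Hausdorff metric.

**Lemma 2.2.** (Poincaré–Miranda). *Let $G_1,\dots,G_k$ be continuous real functions on a box in $\mathbb R^k$. If each $G_i$ is nonpositive on one of the two faces perpendicular to the $i$th axis and nonnegative on the other, then they have a common zero.*

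**Lemma 2.3.** (Coppel [7]). *If a continuous self-mapping of a compact interval has no point of least period two, then all its orbits converge.*

A *partial form* on a finite-dimensional space $F$ is a symmetric positive semidefinite bilinear form $Q$ defined on a subspace $X$. Its null space and its graph are

$$Z=\{v\in X:Q(v,v)=0\},\qquad L=\{(v,w)\in X\times F^*:w|_X=Q(v,\cdot)\}.$$

Its restriction to a subspace $W$ has domain $X\cap W$ and null space $Z\cap W$.

Let $F$ be a finite-dimensional subspace of $E$, and write $J$ for $J_F$. Fix an auxiliary scalar product, with norm $|\cdot|$, and use it to identify $F^*$ with $F$. The homeomorphism $\mathcal R=(I+J)^{-1}$ is the proximal mapping of $\frac12\|\cdot\|^2$. Hence it is nonexpansive and is the gradient of a convex function.

We call $x$ *regular* if $\mathcal R$ is differentiable at $x+Jx$. The derivative $B$ is then symmetric, with spectrum in $[0,1]$. By diagonalizing $B$ one sees that

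$$L_x=\{(Bz,z-Bz):z\in F\}$$

is the graph of a partial form $Q_x$, with domain $X_x=\operatorname{ran}B$ and null space $Z_x=\ker(I-B)$. This is the generalized second derivative of [15]. For $\varepsilon>0$ consider the monotone set

$$\Gamma_\varepsilon(x)=\{(v,w):J(x+\varepsilon v)=Jx+\varepsilon w\}.$$

**Lemma 2.4.**

(i) *If $x$ is regular and $\varepsilon_k\to0$, then $L_x$ is the set of limits of convergent sequences $(v_k,w_k)\in\Gamma_{\varepsilon_k}(x)$.*

(ii) *If $x$ is regular, then $(x,Jx)\in L_x$ and $Z_x\subset\ker Jx$. For $t>0$ the point $tx$ is regular and $L_{tx}=L_x$.*

(iii) *For every subspace $V\subset F$, the regular points $x$ with $Z_x\cap V=\{0\}$ and $X_x+V=F$ are dense in $F$.*

*Proof.* Put $\mathcal R_\varepsilon z=(\mathcal R(x+Jx+\varepsilon z)-x)/\varepsilon$. Then $\Gamma_\varepsilon(x)=\{(\mathcal R_\varepsilon z,z-\mathcal R_\varepsilon z):z\in F\}$, and $\mathcal R_\varepsilon\to B$ locally uniformly. This gives (i).

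By homogeneity $(x,Jx)\in\Gamma_\varepsilon(x)$ for all $\varepsilon$, so $(x,Jx)\in L_x$. Hence $\langle z,Jx\rangle=Q_x(x,z)=0$ for $z\in Z_x$. The homogeneity of $\mathcal R$ gives the rest of (ii).

For (iii), let $P_V$ be the orthogonal projection onto $V$, and consider the Lipschitz mapping

$$\Theta z=P_V(z-\mathcal Rz)+(I-P_V)\mathcal Rz .$$

If $\Theta(x+Jx)=\Theta(y+Jy)$, then $x-y\in V$ and $Jx-Jy\in V^\perp$, whence $x=y$. So $\Theta$ is injective, and therefore open. By Rademacher's theorem and the area formula, every nonempty open set contains a point at which $\mathcal R$ is differentiable and $P_V(I-B)+(I-P_V)B$ is invertible. This matrix annihilates both $Z_x\cap V$ and $(X_x+V)^\perp$, so both subspaces are zero. ■

We say that a partial form is *diagonal with entries $q_i\in[0,\infty]$* in a basis $(e_i)$ if its domain is spanned by the $e_i$ with $q_i<\infty$, and it equals $\sum_{q_i<\infty}q_iv_i\tilde v_i$ there. We put $1/\infty=0$.

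**Lemma 2.5.** *Let $P,Q$ be partial forms on $W$ whose domains span $W$ and whose null spaces meet only in $0$. Then they are diagonal in a common basis, and no pair of entries $(p_i,q_i)$ equals $(0,0)$ or $(\infty,\infty)$. In particular the ratios $r_i=p_i/q_i\in[0,\infty]$ are well defined.*

*Proof.* On the intersection $X_0$ of the domains, $P+Q$ is positive definite, so some basis of $X_0$ diagonalizes both forms. Since $P$ is semidefinite, $X_0$ has a $P$-orthogonal complement in the domain of $P$. Take a $P$-orthogonal basis of this complement, and do the same for $Q$. The union of the three bases has the stated properties. ■

The next lemma is a case of smooth convex interpolation. The proof follows the method of [18].

**Lemma 2.6.** *Let $V,G:\mathbb R^k\to\mathbb R^m$ be linear, and suppose that $\beta(z,\tilde z)=Vz\cdot G\tilde z$ is symmetric. Let $\Sigma\subset\mathbb R^k$ be nonempty, and suppose that for some $c>0$*

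$$\beta(z-\tilde z,z-\tilde z)\ge c|z-\tilde z|^2,\quad\forall z,\tilde z\in\Sigma .$$

*Then there is a differentiable strongly convex function $g$ on $\mathbb R^m$ with $\nabla g(Vz)=Gz$ for all $z\in\Sigma$.*

*Proof.* Put $G_1=G-\mu V$ and $V_1=V-\mu G_1$. The form $\beta_1(z,\tilde z)=V_1z\cdot G_1\tilde z$ is symmetric. For small $\mu>0$ its quadratic form is nonnegative on $\Sigma-\Sigma$. Define

$$g_1(v)=\sup_{z\in\Sigma}\{v\cdot G_1z-\tfrac12\beta_1(z,z)\}.$$

At $v=V_1z$ with $z\in\Sigma$, the supremum is attained at $z$. Thus $G_1z\in\partial g_1(V_1z)$. The Moreau envelope $g_2(v)=\min_u\{g_1(u)+|v-u|^2/(2\mu)\}$ is convex and differentiable, and its gradient at $V_1z+\mu G_1z=Vz$ is $G_1z$. Take $g=g_2+\frac\mu2|\cdot|^2$. ■

We also need the classical pole placement theorem for one input.

**Lemma 2.7.** *Let $e$ be a cyclic vector of a real $k\times k$ matrix $B$. Then $e$ is cyclic for every $B+e\ell^{\mathsf T}$, and $\ell\mapsto\det(\lambda-B-e\ell^{\mathsf T})$ is an affine bijection from $\mathbb R^k$ onto the real monic polynomials of degree $k$.*

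*Proof.* The spans of $e,Be,\dots,B^je$ are unchanged when $e\ell^{\mathsf T}$ is added to $B$. The determinant equals $\det(\lambda-B)\,(1-\ell^{\mathsf T}(\lambda-B)^{-1}e)$. It determines all the numbers $\ell^{\mathsf T}B^je$, and hence $\ell$. An injective affine mapping between affine spaces of dimension $k$ is bijective. ■

## 3. MAIN RESULTS

In the first four lemmas, $F$ is a subspace of $E$ of dimension $4n$ whose norm does not come from an inner product, and $J=J_F$. We begin by choosing the two points near which the sets will be placed.

**Lemma 3.1.** *There are regular points $x_0\ne y_0$ of $F$ with the following properties, where $W=\ker(Jx_0-Jy_0)$.*

(i) *Neither $X_{x_0}$ nor $X_{y_0}$ is contained in $W$.*

(ii) *The restrictions $P$ of $Q_{x_0}$ and $Q$ of $Q_{y_0}$ to $W$ satisfy the hypotheses of Lemma 2.5.*

(iii) *Among their $4n-1$ ratios, at least $n$ are finite, at least $n$ are positive, and not all are equal.*

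*Proof.* Lemma 2.4(iii), applied to a subspace of dimension $2n$, gives a regular $x\ne0$ with $\dim Z_x\le2n\le\dim X_x$. Choose a subspace $V$ with

$$Z_x\subset V\subset X_x\cap\ker Jx,\qquad \dim V\in\{2n-1,2n\}.$$

Let $Y$ be the set of regular points $y$, linearly independent of $x$, with $Z_y\cap V=\{0\}$ and $X_y+V=F$. This set is dense. Fix $y\in Y$ and consider the pairs $(x,ty)$, $t>0$. The corresponding hyperplanes $W_t=\ker(Jx-tJy)$ are distinct.

Write $x=e+v$ with $e\in X_y$ and $v\in V$. Then $e\in X_x\cap X_y$ and $\langle e,Jx\rangle\ne0$. So $e\notin W_t$ for all but at most one $t$, which gives (i). Any vector of $W_t$ is a sum of a vector of $X_x$ and a vector of $X_y$. By adding and subtracting a multiple of $e$ we may take both summands in $W_t$. Since also $Z_x\cap Z_y=\{0\}$, we obtain (ii).

Let $V'=V+\mathbb Rx\subset X_x$. As $V'\cap\ker Jx=V$, the functional $Jx$ is injective on $V'\cap Z_y$. After excluding at most one more $t$, we therefore have $V'\cap W_t\cap Z_y=\{0\}$. Then the coordinates with $p_i<\infty$ and $q_i>0$ separate the points of $V'\cap W_t$. Hence at least $\dim V\ge2n-1$ ratios are finite.

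Likewise, let $V''\subset X_y$ be a complement of $V$ in $F$. The subspace $V''\cap W_t$ has dimension at least $2n-1$ and meets $Z_x$ only in $0$. Hence at least $2n-1$ ratios are positive.

Suppose finally that all ratios are equal for every such choice of $y$ and $t$. Their common value lies in $(0,\infty)$. So both forms are defined and positive definite on $W_t$, and $Q_y=c_tQ_x$ there. It follows that $X_x=X_y=F$. Every $W_t$ contains the nonzero subspace $\ker Jx\cap\ker Jy$, so $c_t=c$ does not depend on $t$. A quadratic form that vanishes on infinitely many hyperplanes is zero, and thus $Q_y=cQ_x$. By Lemma 2.4(ii), $Jy=cQ_x(y,\cdot)$, whence

$$Q_x(y,y)\,Jy=\|y\|^2\,Q_x(y,\cdot).$$

This identity extends from $Y$ to $F$ by continuity. It says that $Q_x(y,y)/\|y\|^2$ has zero derivative on $F\setminus\{0\}$. Its value at $x$ is $1$, so the norm comes from an inner product, a contradiction. ■

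We keep the notation of Lemma 3.1. Its conclusions are symmetric in $x_0$ and $y_0$, and exchanging these points inverts the ratios.

We next describe the limits of projections onto small sets near $y_0$. Write $X=X_{y_0}\cap W$. Call $(M,g)$ *admissible for $Q$* if

* $M$ is a subspace of $W$ with $M+X=W$;
* $g:M\to\mathbb R$ is convex and differentiable;
* $g(v)+\frac12Q(v,v)$ is strongly convex on $M\cap X$.

For $w\in W^*$ there is then exactly one pair $(v,w')\in(M\cap X)\times W^*$ with

$$w'|_X=Q(v,\cdot),\qquad (w-w')|_M=g'(v). \tag{3.1}$$

Indeed, the two prescriptions for $w'$ agree on $M\cap X$ exactly when $v$ minimizes $g(v)+\frac12Q(v,v)-\langle v,w\rangle$ there. Both $v$ and $w'$ depend continuously on $w$. We call $R_Qw=w'$ a *$Q$-step*.

Since $M+X_{y_0}=F$, the same equations with $Q_{y_0}$ and $X_{y_0}$ in place of $Q$ and $X$ define a continuous mapping $\widehat R_Q:F^*\to F^*$. The value $\widehat R_Qw$ depends only on $w|_W$, and its restriction to $W$ is $R_Q(w|_W)$. We define $P$-steps $R_P$ and their lifts $\widehat R_P$ in the same way.

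**Lemma 3.2.** *For every $Q$-step there are compact convex sets $D_\varepsilon\subset F$, shrinking to $\{y_0\}$ as $\varepsilon\to0$, such that*

$$\varepsilon^{-1}\big(J\Pi_{D_\varepsilon}J^{-1}(Jx_0+\varepsilon w)-Jy_0\big)\to\widehat R_Qw$$

*uniformly on bounded subsets of $F^*$. The same holds for $P$-steps, with $x_0$ and $y_0$ exchanged.*

*Proof.* By a diagonal argument it suffices to treat one closed ball of $F^*$. Choose $\rho$ so that the solution of (3.1) has $|v|<\rho$ for all $w$ in this ball. Let $M_\rho=\{u\in M:|u|\le\rho\}$, and choose $e\in F$ with $\langle e,Jx_0-Jy_0\rangle=1$. Define

$$D_\varepsilon=\{y_0+\varepsilon u-\varepsilon^2te:\ u\in M_\rho,\ g(u)\le t\le\max\nolimits_{M_\rho}g\}.$$

Let $\varepsilon_k\to0$ and let $w_k\to w$ in the ball. Write the corresponding projection as $y_0+\varepsilon_kv_k-\varepsilon_k^2t_ke$, and its image under $J$ as $Jy_0+\varepsilon_kw_k'$. We may assume that $v_k\to v$. Lemma 2.1, divided by $\varepsilon_k^2$, gives

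$$\langle u-v_k-\varepsilon_k(g(u)-t_k)e,\ w_k-w_k'\rangle\le g(u)-t_k\le g(u)-g(v_k),\quad\forall u\in M_\rho. \tag{3.2}$$

Moreover $(v_k-\varepsilon_kt_ke,w_k')\in\Gamma_{\varepsilon_k}(y_0)$.

Suppose that, along a subsequence, $|w_k'|\to\infty$ and $w_k'/|w_k'|\to\omega$. The monotonicity of $\Gamma_{\varepsilon_k}(y_0)$ and Lemma 2.4(i) give $\langle v-\tilde v,\omega\rangle\ge0$ for all $\tilde v\in X_{y_0}$. Thus $\omega$ vanishes on $X_{y_0}$ and $\langle v,\omega\rangle\ge0$. By (3.2), $\langle u,\omega\rangle\ge\langle v,\omega\rangle\ge0$ on $M_\rho$, so $\omega$ vanishes on $M$ as well. Hence $\omega=0$, which is impossible.

So $(w_k')$ is bounded. Any cluster point $w'$ satisfies $(v,w')\in L_{y_0}$ and

$$\langle u-v,w-w'\rangle\le g(u)-g(v),\quad\forall u\in M_\rho .$$

Consequently $v$ minimizes $g(u)+\frac12Q(u,u)-\langle u,w\rangle$ over $M_\rho\cap X$. By the choice of $\rho$, it is the unconstrained minimizer on $M\cap X$ and $|v|<\rho$. The last inequality now gives $(w-w')|_M=g'(v)$. Therefore $w'=\widehat R_Qw$. ■

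Call a mapping $\Psi:\mathbb R^k\to\mathbb R^k$ *realizable* if there are steps $R_P,R_Q$ and a subspace $H\subset W^*$ such that $R_PR_Q(W^*)\subset H$ and $R_PR_Q|_H$ is linearly conjugate to $\Psi$. Below, $e_1$ is the first unit vector of $\mathbb R^k$.

**Lemma 3.3.**

(i) *Suppose that there are $n$ disjoint pairs of indices $(i,j)$ with $r_i>r_j$ and $r_j/r_i=0$. Then every Lipschitz mapping $\psi:\mathbb R^n\to\mathbb R^n$ is realizable.*

(ii) *Suppose that there are distinct indices $i_1,\dots,i_k,j$ with $r_{i_1},\dots,r_{i_k}\in(0,\infty)$ and $r_j<r_{i_1}$. Then there is $G>0$ such that*

$$s\mapsto\Lambda s+G\gamma(s)e_1 \tag{3.3}$$

*is realizable whenever $\Lambda$ is a symmetric $k\times k$ matrix, $\gamma:\mathbb R^k\to\mathbb R$ is Lipschitz, and $\Lambda-\Lambda^2-\operatorname{Lip}(\gamma)^2I$ is positive definite.*

*Proof.* We use the diagonal basis and its dual basis. A direct sum of steps on disjoint groups of coordinates is again a step.

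On each coordinate not named in the hypothesis, take $g=0$ in both steps. Take $M=\{0\}$ if the entry of the form is finite, and $M=\mathbb R$ if it is infinite. The resulting step is zero or the identity, respectively. Since $(p_l,q_l)\ne(\infty,\infty)$, the composition annihilates this coordinate. From now on we ignore these coordinates.

*The $P$-step.* On each of the coordinates $i_2,\dots,i_k$ in (ii), take $M=\mathbb R$ and $g=0$. This gives the identity.

For a pair $(i,j)$ with $r_i>r_j$ we have $p_i,q_j>0$ and $p_j,q_i<\infty$. Put

$$\sigma=p_j/p_i,\qquad\kappa=q_i/q_j .$$

These numbers are finite, and $\sigma\kappa=r_j/r_i<1$. For $c>0$, the pair $M=\mathbb R(1,c)$, $g=0$ is admissible. Whether $p_i$ is finite or not, (3.1) gives

$$R_P(w_i,w_j)=\frac{w_i+cw_j}{1+\sigma c^2}\,(1,\sigma c). \tag{3.4}$$

Let $H$ be the range of the linear projection $R_P$ so obtained.

*The $Q$-step.* Suppose that $s\mapsto w(s)$ is a linear parametrization of $H$, and that $(s,t)\mapsto(v(s,t),w'(s,t))$ is a linear mapping into the graph of $Q$. Suppose also that

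$$\langle v(s,t),\,w(\tilde s)-w'(\tilde s,\tilde t)\rangle=s\cdot B\tilde s-t\cdot B'\tilde t, \tag{3.5}$$

with $B,B'$ symmetric and $B'\le I$. If $B-\operatorname{Lip}(\gamma)^2I$ is positive definite, then Lemma 2.6 applies to the set $\Sigma=\{(s,\gamma(s))\}$. It gives a function $g$, admissible with $M$ equal to the whole space, for which

$$R_Qw(s)=w'(s,\gamma(s)). \tag{3.6}$$

It remains to choose $w,w'$ and $v$.

On the coordinates with $q_l>0$, put $[w,\tilde w]=\sum w_l\tilde w_l/q_l$. Given $w'$, the choice $v_l=w'_l/q_l$ puts $(v,w')$ in the graph of $Q$ and gives $\langle v,\cdot\rangle=[w',\cdot]$.

For a pair with $q_i>0$, choose $\theta>0$ with $\kappa\theta^2\le1$, and define

$$u=\nu^{-1}(1,\sigma c),\qquad u'=\theta\nu^{-1}(-\kappa\sigma c,1),\qquad \nu^2=(1+\kappa\sigma^2c^2)/q_i .$$

Then $[u,u]=1$, $[u,u']=0$ and $[u',u']=\kappa\theta^2\le1$. By (3.4),

$$R_Pu=u,\qquad R_Pu'=Gu,\qquad G=\frac{\theta c(1-\sigma\kappa)}{1+\sigma c^2}>0. \tag{3.7}$$

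*Proof of (ii).* Apply this to the pair $(i_1,j)$. Put $u_1=u$, and let $u_2,\dots,u_k$ be the coordinate vectors of $i_2,\dots,i_k$, normalized for $[\cdot,\cdot]$. Take

$$w(s)=\sum_l s_lu_l,\qquad w'(s,t)=w(\Lambda s)+tu' .$$

Then (3.5) holds with $B=\Lambda-\Lambda^2$ and $B'=\kappa\theta^2$. Equations (3.6) and (3.7) give (3.3).

*Proof of (i).* For a pair with $q_i>0$, take $w(s)=su$ and $w'(s,t)=\frac12su+tu'$. Then (3.5) holds with $B=\frac14$, and $R_Pw'=w(\frac12s+Gt)$. Since $\sigma\kappa=0$, we can make $G$ arbitrarily large, by increasing $c$ if $\sigma=0$ and $\theta$ if $\kappa=0$.

For a pair with $q_i=0$, take $c=1$, a finite $\theta>0$ with $\theta^2\le q_j$, and a number $\rho>0$. Put

$$w(s)=\rho s(1,\sigma),\qquad w'(s,t)=(0,\theta t),\qquad v(s,t)=\Big(\frac{s}{4\rho}-\frac{\sigma\theta t}{q_j},\ \frac{\theta t}{q_j}\Big).$$

The pair $(v,w')$ lies in the graph of $Q$, and (3.5) holds with $B=\frac14$ and $B'=\theta^2/q_j$. Moreover $R_Pw'=w(Gt)$ with $G=\theta/(\rho(1+\sigma))$, which is arbitrarily large for small $\rho$.

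Take the direct sum of these linear data over the $n$ pairs. We find that $s\mapsto(\lambda_ls_l+G_l\gamma_l(s))_{l\le n}$ is realizable whenever $\operatorname{Lip}(\gamma)<\frac12$. Here $\lambda_l\in\{0,\frac12\}$, and the $G_l$ are as large as we wish. Now put $\gamma_l(s)=(\psi_l(s)-\lambda_ls_l)/G_l$. ■

In case (ii) the constant $G$ may be very small, and the feedback acts in only one direction. Passing to an iterate overcomes both restrictions.

**Lemma 3.4.** *Assume the hypothesis of Lemma 3.3(ii) with $k=2n$. Suppose that, for every $\eta>0$, the mapping $\Psi:\mathbb R^k\to\mathbb R^k$ is a finite composition of mappings $I+\theta$ with $\operatorname{Lip}(\theta)\le\eta$. Then there are a realizable mapping $\Phi$, an integer $N\ge1$ and $\rho>0$ such that*

$$\Phi^N(e_1+\rho\xi)=e_1+\rho\Psi(\xi),\quad\forall\xi\in[-1,1]^k .$$

*Proof.* Fix a positive definite symmetric matrix $S$ with cyclic vector $e_1$. For small $\tau>0$, Lemma 2.7 gives $\ell_\tau$ such that $-S+e_1\ell_\tau^{\mathsf T}$ has the eigenvalues $(e^{\pm\mathrm il\tau}-1)/\tau$, $l=1,\dots,n$. The vectors $\ell_\tau$ remain bounded as $\tau\to0$. The matrix

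$$U_0=I-\tau S+\tau e_1\ell_\tau^{\mathsf T}$$

has simple nonreal eigenvalues of modulus one.

This matrix is of the form (3.3), with $\Lambda=I-\tau S$ and $\operatorname{Lip}(\gamma)^2=O(\tau^2)$, while $\Lambda-\Lambda^2=\tau S-\tau^2S^2$. Fix $\tau$ so small that the strict inequality of Lemma 3.3(ii) holds. Then there is $\eta_0>0$ such that

$$s\mapsto U_0s+\gamma(s)e_1\ \text{ is realizable whenever }\operatorname{Lip}(\gamma)\le2\eta_0. \tag{3.8}$$

For a large prime $N$, move the eigenvalues of $U_0$, in conjugate pairs, to nearest $N$th roots of unity. By Lemma 2.7 these are the eigenvalues of a matrix $U=U_0+e_1\ell^{\mathsf T}$, where $\ell\to0$ as $N\to\infty$. For large $N$ we have $|\ell|\le\eta_0$ and $U^N=I$, and the points $U^je_1$, $0\le j<N$, are distinct.

The spectral projections of $U$ converge to those of $U_0$. Hence $\|U^j\|\le\Gamma$ for all $j\in\mathbb Z$, with $\Gamma$ independent of large $N$. Since $e_1$ is cyclic for $U_0$, the families

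$$b_1=U^{-j-1}e_1,\ \dots,\ b_k=U^{-j-k}e_1 \tag{3.9}$$

are bases whose vectors and coordinate functionals are bounded independently of $j$ and of large $N$.

Let $\operatorname{Lip}(\theta)\le\eta$, and write $\theta=\sum\theta_lb_l$ in one of these bases. Put $\Theta_l=I+\sum_{i\le l}\theta_ib_i$. Choose $\eta$ small, independently of $j$ and $N$. Then each $\Theta_l$ is bijective with a $2$-Lipschitz inverse, and $I+\theta$ is the composition of the $k$ mappings

$$\Theta_l\Theta_{l-1}^{-1}=I+(\theta_l\circ\Theta_{l-1}^{-1})\,b_l,\qquad \operatorname{Lip}(\theta_l\circ\Theta_{l-1}^{-1})\le\eta_0/\Gamma .$$

Factor $\Psi$ with this $\eta$, and then fix a large prime $N$ exceeding $k$ times the number of factors. Use (3.9) with $j=0,k,2k,\dots$ for the successive factors, and add identity mappings at the end. We obtain

$$\Psi=\Psi_{N-1}\circ\dots\circ\Psi_0,\qquad \Psi_j(\xi)=\xi+\gamma_j(\xi)U^{-j-1}e_1,\qquad\operatorname{Lip}(\gamma_j)\le\eta_0/\Gamma .$$

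Let $\mathcal B$ be a ball containing the cube and its images under all partial compositions. Define

$$\gamma\big(U^j(e_1+\rho\xi)\big)=\rho\gamma_j(\xi),\qquad\xi\in\mathcal B,\ 0\le j<N .$$

On each of these $N$ sets, $\gamma$ is $\eta_0$-Lipschitz. As $\rho\to0$, the distances between the sets stay bounded below, while $\gamma=O(\rho)$. So for small $\rho$ the function $\gamma$ is $\eta_0$-Lipschitz on their union. Extend it to $\mathbb R^k$ with the same constant.

By (3.8), $\Phi(s)=Us+\gamma(s)e_1$ is realizable. It satisfies

$$\Phi\big(U^j(e_1+\rho\xi)\big)=U^{j+1}\big(e_1+\rho\Psi_j(\xi)\big),\qquad \xi\in\mathcal B,\ 0\le j<N.$$

Since $U^N=I$, the lemma follows. ■

These lemmas yield our main theorem.

**Theorem 3.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space which is not a Hilbert space, and let $n\ge1$ satisfy $\dim E\ge4n$. Let $\psi:[-1,1]^n\to\mathbb R^n$ be continuous and let $\delta>0$. Then there are a subspace $F\subset E$ of dimension $4n$, disjoint convex polytopes $C,D\subset F$, an integer $N\ge1$ and an affine bijection $\alpha:\mathbb R^{4n}\to F^*$ such that the homeomorphism $h=J_F^{-1}\alpha$ satisfies*

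$$\big|h^{-1}(\Pi_C\Pi_D)^Nh(a,b)-(\psi(a),0)\big|_\infty<\delta,\quad\forall(a,b)\in[-1,1]^n\times[-1,1]^{3n}. \tag{3.10}$$

*The inequality persists for all compact convex subsets of $F$ sufficiently close to $C$ and $D$.*

*Proof.* The parallelogram law fails for some pair of vectors. Let $F$ be a subspace of dimension $4n$ containing them, and choose $x_0,y_0$ by Lemma 3.1. By uniform approximation we may assume that $\psi$ is a Lipschitz mapping defined on $\mathbb R^n$.

**Step 1.** *There are a realizable mapping $\Phi$ of $\mathbb R^n\times\mathbb R^l$, with $l\in\{0,n\}$, and an integer $N$ such that an affine conjugate of $\Phi^N$ differs from $(a,b)\mapsto(\psi(a),0)$ by less than $\delta$ on the unit cube.*

If at least $n$ ratios are infinite, pair $n$ of them with finite ratios. If at least $n$ ratios are zero, pair $n$ of them with positive ratios. In either case Lemma 3.3(i) gives the assertion, with $l=0$ and $N=1$.

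Otherwise at least $4n-1-2(n-1)=2n+1$ ratios lie in $(0,\infty)$. Choose one of them, and another ratio different from it. After exchanging $x_0$ and $y_0$ if necessary, the second is the smaller one. So the hypothesis of Lemma 3.3(ii) holds with $k=2n$. For $0<\lambda<\delta$ put

$$\Psi(a,b)=(\psi(a)-\lambda b,\ \lambda a).$$

This is the linear mapping $(a,b)\mapsto\lambda(-b,a)$ followed by the shear $(a,b)\mapsto(a+\psi(b/\lambda),b)$. The first is a matrix exponential, and the second is the $m$th power of the shear by $\psi(b/\lambda)/m$. Thus each is the $m$th power of a mapping $I+\theta$ with $\operatorname{Lip}(\theta)=O(1/m)$. Lemma 3.4 gives the assertion.

**Step 2.** *For the steps realizing $\Phi$, there is an affine bijection $\alpha_0:\mathbb R^{4n}\to F^*$ such that $\alpha_0^{-1}(\widehat R_P\widehat R_Q)^N\alpha_0$ satisfies the estimate in (3.10).*

Step 1 provides affine coordinates on the subspace $H\subset W^*$ which contains the range of $R_PR_Q$. Add coordinates on a complement of $H$, with very short basis vectors. The new coordinates of every image vanish. By uniform continuity, the estimate therefore holds for $(R_PR_Q)^N$ on the unit cube of $W^*$.

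Now identify $F^*$ with $W^*\times\mathbb R$, the first component being restriction to $W$. The value $(\widehat R_P\widehat R_Q)^Nw$ depends only on $w|_W$, and its first component is $(R_PR_Q)^N(w|_W)$. Its last component is bounded when $w|_W$ ranges over the cube. We choose the last basis vector so long that this coordinate has modulus less than $\delta$.

**Step 3.** *The estimate passes to actual projections.*

Lemma 3.2 gives sets $C_\varepsilon$ shrinking to $\{x_0\}$ and $D_\varepsilon$ shrinking to $\{y_0\}$ such that

$$\varepsilon^{-1}\big(J\Pi_{C_\varepsilon}\Pi_{D_\varepsilon}J^{-1}(Jx_0+\varepsilon w)-Jx_0\big)\to\widehat R_P\widehat R_Qw$$

locally uniformly. The $N$th iterates converge locally uniformly too. So for small $\varepsilon$ the two sets are disjoint and (3.10) holds with $\alpha=Jx_0+\varepsilon\alpha_0$.

The inequality is strict on a compact set, so it survives small perturbations of the two sets in the Hausdorff metric. In particular we may replace them by polytopes. ■

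In $\ell^p$ we can dispense with both the approximation and the passage to an iterate.

**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$. Let $\mu$ be a probability measure on a finite or countable set $\Omega$, positive at every point, and let $|\cdot|_2$ be the norm of $L^2(\mu)$. Let $K\subset[-1,1]^\Omega$ be nonempty and compact, and let $\psi:K\to K$ be Lipschitz for $|\cdot|_2$. Put $E=\ell_p^{4|\Omega|+2}$ if $\Omega$ is finite, and $E=\ell^p$ otherwise. Then there are disjoint compact convex sets $C,D\subset E$ and a topological embedding $h:K\to C$ with*

$$\Pi_C\Pi_D\,h=h\,\psi .$$

*Proof.* For $m>0$, identify $E$ isometrically with the $\ell^p$-sum of two copies of $\mathbb R$ and four copies of $L^p(m\mu)$. Then $Ju=\|u\|^{2-p}|u|^{p-1}\operatorname{sgn}u$, coordinatewise. For $c>0$ consider vectors

$$u=\big(r,\ 0,\ 1+\xi,\ 1+\xi,\ c(1+\zeta),\ c(2-\zeta)\big), \tag{3.11}$$

where $\xi,\zeta$ take values in $[-\frac14,\frac14]$, $r\ge\frac12$ and $\|u\|\le2$.

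**Step 1.** *There is $C_p>0$, depending only on $p$, such that any two such vectors satisfy*

$$\phi(\tilde u,u)\le C_p\big(|\tilde r-r|^2+m|\tilde\xi-\xi|_2^2+mc^p|\tilde\zeta-\zeta|_2^2\big). \tag{3.12}$$

Let $G(t)=\|u+t(\tilde u-u)\|^p$ for $0\le t\le1$, so that $2^{-p}\le G\le2^p$. Termwise differentiation bounds $G''$ by a constant depending on $p$ times the bracket in (3.12). The Cauchy–Schwarz inequality gives $(G')^2\le\frac p{p-1}GG''$. Hence $(G^{2/p})''$ obeys a bound of the same kind. Since $\phi(\tilde u,u)$ is the remainder in the first-order Taylor formula for $G^{2/p}$, (3.12) follows.

**Step 2.** *Construction of the sets.*

Put $\lambda=3C_p$ and $\chi(t)=(1+t)^{p-1}+(2-t)^{p-1}$. As $p\ne2$, the derivative $\chi'$ has no zero on $[-\frac14,\frac14]$. So $\chi$ maps this interval bijectively onto an interval $\mathcal I$, and the inverse has some Lipschitz constant $\kappa$. Let $L\ge1$ be a Lipschitz constant of $\psi$. Again using $p\ne2$, choose $c$ so that

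$$\kappa\lambda L\,c^{1-p/2}\le\tfrac12. \tag{3.13}$$

Conjugation by a homothety does not change $L$. We may therefore assume that $K\subset[-\rho,\rho]^\Omega$, where $\rho\le\frac14$ and the points $\chi(0)\pm\lambda c^{1-p}\rho$ are interior to $\mathcal I$. The number $m$ is chosen last and is small.

For $\xi,\eta\in K$ define $\nu(\xi)>0$ and $\zeta$ by

$$\nu(\xi)^2=1+m\int\big(2c^{p-1}\chi(0)\xi+\lambda\xi^2\big)\,d\mu,\qquad \chi(\zeta)=\nu(\xi)^{p-2}\big(\chi(0)+\lambda c^{1-p}\eta\big).$$

Define $r>0$ by

$$r^p=\nu(\xi)^p-m\int\big(2(1+\xi)^p+c^p(1+\zeta)^p+c^p(2-\zeta)^p\big)\,d\mu .$$

For small $m$ these definitions make sense, and both $\nu$ and $r$ equal $1+O(m)$. Let $X(\xi,\eta)$ be the vector (3.11), and let

$$Y(\xi,\eta)=\big(0,\ r,\ c(1+\zeta),\ c(2-\zeta),\ 1+\xi,\ 1+\xi\big).$$

Both vectors have norm $\nu(\xi)$, and a fixed isometric involution of $E$ exchanges them.

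Put $h(\xi)=X(\xi,\psi(\xi))$ and $y(\xi)=Y(\xi,\xi)$. These mappings are continuous and injective. Let $C$ and $D$ be the closed convex hulls of $h(K)$ and $y(K)$. They are compact, and the first coordinate separates them.

**Step 3.** *For small $m$ and all $\xi,\tilde\xi\in K$,*

$$\phi(h(\tilde\xi),h(\xi))\le m\lambda|\tilde\xi-\xi|_2^2,\qquad\phi(y(\tilde\xi),y(\xi))\le m\lambda|\tilde\xi-\xi|_2^2. \tag{3.14}$$

Along either parametrization, $\nu$ has Lipschitz constant $O(m)$. Thus $\zeta$ has Lipschitz constant at most $\kappa\lambda Lc^{1-p}+O(m)$, and $r$ has Lipschitz constant $O(m)$. By (3.13), each of the three terms in the bracket of (3.12) is at most $m|\tilde\xi-\xi|_2^2$ when $m$ is small. This proves (3.14).

**Step 4.** *One has $\Pi_Dh(\xi)=y(\psi(\xi))$ and $\Pi_Cy(\xi)=h(\xi)$.*

Direct computation gives

$$\langle Y(\tilde\xi,\tilde\eta),JX(\xi,\eta)\rangle=m\,\nu(\xi)^{2-p}\int\big(3c(1+\xi)^{p-1}+(1+\tilde\xi)c^{p-1}\chi(\zeta)\big)\,d\mu .$$

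The variable $\tilde\zeta$ has cancelled. Substituting the definitions of $\nu$ and $\zeta$, we get

$$\phi\big(Y(\tilde\xi,\tilde\eta),X(\xi,\eta)\big)=m\lambda|\tilde\xi-\eta|_2^2+d(\xi,\eta), \tag{3.15}$$

where $d$ does not depend on $\tilde\xi$ or $\tilde\eta$. Take $\eta=\psi(\xi)$. By (2.1), (3.15) and (3.14),

$$2\langle y(\tilde\xi)-y(\eta),Jh(\xi)-Jy(\eta)\rangle=\phi(y(\tilde\xi),y(\eta))-m\lambda|\tilde\xi-\eta|_2^2\le0 .$$

This inequality passes from $y(K)$ to $D$, so Lemma 2.1 gives $\Pi_Dh(\xi)=y(\eta)$. The same argument with $X$ and $Y$ exchanged gives $\Pi_Cy(\xi)=h(\xi)$. Together the two identities prove the theorem. ■

**Corollary 3.1.** *Let $1<p<\infty$, $p\ne2$. Every Lipschitz self-mapping of a compact subset of $\mathbb R^n$ is topologically conjugate to a restriction of $\Pi_C\Pi_D$, for some disjoint compact convex sets $C,D\subset\ell_p^{4n+2}$.*

*Proof.* Rescale the set into $[-1,1]^n$ and take $\mu$ uniform on $n$ points. ■

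**Corollary 3.2.** *Let $1<p<\infty$, $p\ne2$, and suppose that $E$ contains $\ell^p$ isometrically; for example, $E=\ell^p$ or $E=L^p[0,1]$. There is one pair of disjoint compact convex sets $C,D\subset E$ such that every continuous self-mapping of a compact metric space is topologically conjugate to the restriction of $\Pi_C\Pi_D$ to a compact invariant subset of $C$.*

*Proof.* We use the standard embedding of orbits into a weighted shift; compare [9]. Let $\Omega=\{1,2,\dots\}^2$, $\mu(i,j)=2^{-i-j}$ and $K=[-1,1]^\Omega$. The shift $(\psi\xi)_{i,j}=\xi_{i,j+1}$ is $\sqrt2$-Lipschitz. Take $C,D$ from Theorem 3.2.

Let $S$ be a continuous self-mapping of a compact metric space $Z$. Choose continuous functions $u_i:Z\to[-1,1]$ that separate points. Then $z\mapsto(u_i(S^{j-1}z))_{i,j}$ embeds $Z$ in $K$ and carries $S$ to $\psi$. ■

## 4. APPLICATIONS

We first deduce the converse of Theorem 1.1. The argument is the usual one for topological horseshoes; compare [11].

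**Theorem 4.1.** *Let $E$ be smooth, strictly convex and reflexive, with $\dim E\ge4$. The following are equivalent, where $C,D$ range over all compact convex subsets of $E$.*

(i) *$E$ is a Hilbert space.*

(ii) *Every sequence (1.2) converges.*

(iii) *Every periodic point of $\Pi_C\Pi_D$ is a fixed point.*

(iv) *The mapping $\Pi_C\Pi_D:C\to C$ has zero topological entropy.*

*If (i) fails, there are two disjoint polytopes in a four-dimensional subspace for which $\Pi_C\Pi_D$ has positive entropy and periodic points of arbitrarily large least period.*

*Proof.* In a Hilbert space, (ii) is Theorem 1.1, and (iv) holds because $\Pi_C\Pi_D$ is nonexpansive. Clearly (ii) implies (iii). It remains to prove the last assertion.

Apply Theorem 3.1 with $n=1$, $\psi(a)=4|a|-2$ and $\delta=1$. Write

$$G=(G_1,G_2)=h^{-1}(\Pi_C\Pi_D)^Nh:\mathbb R\times\mathbb R^3\to\mathbb R\times\mathbb R^3 .$$

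On the cube $[-1,1]^4$ we have $|G_2|_\infty<1$. Also $G_1>1$ when $a=\pm1$, and $G_1<-1$ when $a=0$.

Given signs $\sigma_i$, $i\in\mathbb Z/k\mathbb Z$, let $z_i=(a_i,b_i)$ range over the half-cube $\sigma_ia_i\ge0$. The function $G_1(z_i)-a_{i+1}$ has opposite signs on the faces $a_i=0$ and $a_i=\sigma_i$. Each coordinate of $b_{i+1}-G_2(z_i)$ has opposite signs on the two faces belonging to that coordinate of $b_{i+1}$. Lemma 2.2 gives points with $G(z_i)=z_{i+1}$ for all $i$.

Let $K$ be the compact set of points whose forward $G$-orbits stay in the cube. It does not meet $\{a=0\}$. So the sequence of signs of the first coordinate along an orbit defines a continuous mapping $K\to\{-1,1\}^{\mathbb N}$ which carries $G$ to the shift. Its restriction to the compact invariant set $G(K)$ contains every periodic sequence in its range, and is therefore onto.

Since $h(G(K))\subset C$, the entropy of $\Pi_C\Pi_D$ on $C$ is at least $(\log2)/N$. The periodic points found above have unbounded least periods. ■

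For the mapping (1.1) this has the following consequence.

**Corollary 4.1.** *Let $E$ be uniformly smooth and uniformly convex, with $\dim E\ge4$, and let $r>0$. Then $E$ is a Hilbert space if and only if all orbits of $K_rJ_r$ converge, for every compact convex $C$, every equilibrium bifunction $f$, every inverse-strongly monotone $A$ and every maximal monotone $T$.*

*Proof.* In a Hilbert space $J_r$ and $K_r$ are firmly nonexpansive; for $K_r$ see [12, Proposition 2.1]. Their composition $U$ takes values in $C$ and has a fixed point by Schauder's theorem. Every fixed point $z$ satisfies

$$\|Ux-z\|^2+\tfrac12\|x-Ux\|^2\le\|x-z\|^2 .$$

Hence an orbit has a cluster point which is fixed, and the distance to this point decreases to zero.

Conversely, take $f=0$, $A=0$ and $T=N_D$, the normal cone operator of $D$, and apply Theorem 4.1. ■

In these counterexamples the equilibrium problem and the inclusion are each solvable, but they have no common solution. So there is no conflict with the convergence theorem of [12].

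Some restriction on the dimension is necessary in Theorem 4.1.

**Theorem 4.2.** *Let $E$ be a smooth and strictly convex normed plane, and let $C,D\subset E$ be compact and convex. Then every sequence (1.2) converges.*

*Proof.* Put $U=\Pi_C\Pi_D$. The case $C\cap D\ne\emptyset$ is classical. For $z\in C\cap D$, Lemma 2.1 and (2.1) give

$$\phi(z,Ux)+\phi(Ux,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x).$$

So every cluster point $z$ of an orbit lies in $C\cap D$, and then $\phi(z,x_k)$ decreases to zero. Assume from now on that $C\cap D=\emptyset$.

**Step 1.** *The mapping $U$ has no point of least period two.*

Suppose that $x_1\ne x_2$, $y_i=\Pi_Dx_i$, $\Pi_Cy_1=x_2$ and $\Pi_Cy_2=x_1$. The vectors $a=x_2-x_1$ and $b=y_2-y_1$ are nonzero, and Lemma 2.1 gives

$$\begin{aligned}\langle b,Jx_1\rangle&\le\langle b,Jy_1\rangle<\langle b,Jy_2\rangle\le\langle b,Jx_2\rangle,\\ \langle a,Jy_2\rangle&\le\langle a,Jx_1\rangle<\langle a,Jx_2\rangle\le\langle a,Jy_1\rangle.\end{aligned} \tag{4.1}$$

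If $b=\lambda a$, the first line forces $\lambda>0$ and the second forces $\lambda<0$. So $a,b$ form a basis.

Put $\Delta(s,t)=J(x_1+sa)-J(y_1+tb)$ on $[0,1]^2$. By (4.1) and monotonicity,

$$\langle b,\Delta(0,t)\rangle\le0\le\langle b,\Delta(1,t)\rangle,\qquad\langle a,\Delta(s,0)\rangle\le0\le\langle a,\Delta(s,1)\rangle .$$

By Lemma 2.2, $\Delta$ has a zero. Since $J$ is injective, $C$ meets $D$, a contradiction.

**Step 2.** *The iteration reduces to a mapping of an interval.*

Fix a Euclidean structure, with metric projection $P_C$. The points at Euclidean distance one from $C$ form a Jordan curve $\Sigma$. By Lemma 2.1,

$$\beta(y)=\Pi_Cy+\frac{Jy-J\Pi_Cy}{|Jy-J\Pi_Cy|}$$

defines a continuous mapping $D\to\Sigma$ with $P_C\beta=\Pi_C$.

Choose a unit vector $\nu$ with $\langle y-x,\nu\rangle<0$ for all $x\in C$ and $y\in D$. Since $\langle y-\Pi_Cy,Jy-J\Pi_Cy\rangle>0$, the set $\beta(D)$ omits the points $z\in\Sigma$ with $z-P_Cz=\nu$. So $\beta(D)$ is a compact arc or a point.

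The self-mapping $G=\beta\Pi_DP_C$ of $\beta(D)$ satisfies $P_CG=UP_C$. If $G^2z=z$, then $P_Cz$ is fixed by $U^2$, and hence by $U$. Thus $P_CGz=P_Cz$, which gives $Gz=G^2z=z$. By Lemma 2.3 all orbits of $G$ converge. Therefore $U^{k+1}x=P_CG^k\beta(\Pi_Dx)$ converges. ■

**Remark 4.1.** In general one cannot take $N=1$ in Theorem 3.1. Consider a non-Euclidean norm on $\mathbb R^d$ with $\operatorname{Lip}(J-I)=\eta<\frac12$, such as a small smooth perturbation of the Euclidean norm. The inequalities (4.1) hold in every dimension. For an orbit of least period two they would give

$$(1-\eta)(|a|^2+|b|^2)\le\langle b,Jx_2-Jx_1\rangle-\langle a,Jy_2-Jy_1\rangle\le2\eta|a||b|,$$

which is impossible. With $N=1$, the proof of Theorem 4.1 would produce such an orbit.

**Remark 4.2.** We do not know whether Theorem 4.1 remains true in dimension three.

## REFERENCES

1. Ya. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Marcel Dekker, New York, 1996, pp. 15-50.
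2. H. H. Bauschke, P. L. Combettes and D. Noll, Joint minimization with alternating Bregman proximity operators, *Pacific J. Optim.*, **2** (2006), 401-424.
3. H. H. Bauschke and Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829, 2026.
4. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553-603.
5. L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.*, **7** (1967), 200-217.
6. W. Cheney and A. A. Goldstein, Proximity maps for convex sets, *Proc. Amer. Math. Soc.*, **10** (1959), 448-450.
7. W. A. Coppel, The solution of equations by iteration, *Proc. Cambridge Philos. Soc.*, **51** (1955), 41-43.
8. I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. **1** (1984), 205-237.
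9. N. S. Feldman, Linear chaos?, manuscript, 2001.
10. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2003), 938-945.
11. J. Kennedy and J. A. Yorke, Topological horseshoes, *Trans. Amer. Math. Soc.*, **353** (2001), 2513-2530.
12. Y.-C. Liou, Shrinking projection method of proximal-type for a generalized equilibrium problem, a maximal monotone operator and a pair of relatively nonexpansive mappings, *Taiwanese J. Math.*, **14** (2010), 517-540.
13. F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.*, **22** (1976), 130-185.
14. S. Reich, A weak convergence theorem for the alternating method with Bregman distances, in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Marcel Dekker, New York, 1996, pp. 313-318.
15. R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **2** (1985), 167-184.
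16. D. Ruelle and F. Takens, On the nature of turbulence, *Comm. Math. Phys.*, **20** (1971), 167-192.
17. W. J. Stiles, Closest-point maps and their products, *Nieuw Arch. Wisk.*, **13** (1965), 19-29.
18. A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307-345.
19. D. Turaev, Maps close to identity and universal maps in the Newhouse domain, *Comm. Math. Phys.*, **335** (2015), 1235-1277.
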